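\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\p}{\mathsf{P}}
\newcommand{\SAT}{\mathsf{SAT}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\Good}{\mathcal{N}}

\title{Black-Box SAT Preprocessing for MaxSAT:\\
Freezing Variables and the Cost of Working Up-Front}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A SAT preprocessor has to preserve only the satisfiability of its input. MaxSAT needs more, so preprocessing techniques have been adapted to it one at a time. We show that, assuming $\coNP\not\subseteq\NP/\poly$, \emph{every} deterministic polynomial-time SAT preprocessor $\p$ can be forced to retain all the information that MaxSAT needs. For infinitely many $N$ and all $n\le N$ there is a formula $Z$ with $nN^{o(1)}$ clauses, independent of $\p$, with the following property. Once $N$ is large enough, $\p(F\land Z)$ determines $F$ up to logical equivalence among the formulas of length at most $N$ on $n$ given variables. For labelled formulas this preserves all minimal correction subsets and all MaxSAT solutions. The formula $Z$ is not explicit, and we do not claim that the output can be decoded efficiently.

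We then separate up-front preprocessing from iterative solving. Under the same assumption, for each $k\ge2$, weighted Max-$k$-SAT with $n$ variables and $m$ clauses has no deterministic polynomial-time compression to $O(n^{k+1-\varepsilon})$ or $O(m^{2-\varepsilon})$ bits. Both exponents are optimal for $n$-bit weights. In contrast, a polynomial-time algorithm that interacts with an unbounded solver can find an optimal solution while sending it only $O(m\log^2m)$ bits in total, which is $O(n^k\log^2n)$.
\end{abstract}

\section{Introduction}

Many MaxSAT algorithms call a SAT solver repeatedly. Belov, Morgado and Marques-Silva~\cite{BMM} asked whether SAT preprocessing can be applied once, \emph{up-front}, before these calls are made. They proved that monotone clause elimination is sound for MaxSAT. They also proved that variable elimination, subsumption and self-subsuming resolution become sound once the soft clauses carry labels. In effect, a label is a \emph{frozen} variable: the preprocessor must preserve satisfiability under each of its values. Later work has added further techniques and redundancy notions~\cite{MaxPre,IBJ}. In each case, the soundness proof depends on how the technique works.

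A similar pattern appears in the theory of kernelization. The general kernels for Boolean constraint languages~\cite{CJP,LW} preserve all models, although they only have to preserve satisfiability. In principle, a kernel that uses this freedom could be much smaller; see the discussion in~\cite{BGJLW}. Such a kernel might be useless for optimization or counting.

This leaves two questions. Can an arbitrary SAT preprocessor be made to retain what MaxSAT needs? And is anything lost by working up-front? We answer both for deterministic polynomial-time preprocessing, assuming $\coNP\not\subseteq\NP/\poly$.

First, we show that variables can be frozen from the outside, by conjoining a small fixed formula to the input (Theorem~\ref{th:freeze}). The same family of formulas works for all preprocessors. Now take any finite Boolean constraint language on the hard side of Schaefer's dichotomy. A compression to $f(n)$ bits that preserves satisfiability then yields one to $f(O(n))$ bits that determines the whole set of models (Theorem~\ref{th:lang}). These statements hold at infinitely many input sizes, and at all large sizes under the almost-everywhere form of the assumption. The conjoined formula is non-uniform advice. The output is a code for the input, and need not be an instance that a MaxSAT solver can read.

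Second, we show that working up-front has a polynomial cost. For weighted Max-$k$-SAT with $k\ge2$ and $n$-bit weights, the optimal compression exponent is $k+1$ in the number $n$ of variables, and $2$ in the number $m$ of clauses (Theorem~\ref{th:lower}). If repeated communication with an unbounded solver is allowed, the exponents drop to $k$ and $1$, unconditionally and for arbitrary weights (Theorem~\ref{th:protocol}). For polynomially bounded weights the compression exponent in $n$ is $k$~\cite{JW}. Jansen, Roy and W{\l}odarczyk~\cite{JRW} obtained exponent $k+1$ for problems that ask for a solution of \emph{exactly} a given weight. We know of no earlier bound above $k$ for the optimization problem. Theorem~\ref{th:protocol} shows that the usual method of OR-composition cannot give one, because its bounds also apply to interactive protocols~\cite{DvM}.

The freezing theorem draws on several earlier ideas. Harnik and Naor~\cite{HN} obtained collision-resistant hashing from SAT compression and one-way functions by hiding an index in the formula. Fomin and Golovach~\cite{FG} use two inputs with the same compressed output as a certificate, and thereby weaken the assumption in the lower bounds of~\cite{FS,DvM}. The preprints~\cite{FVS,Hfree} derive size lower bounds from compressed tables that are read at a short address. We use the same kind of certificate, but we rule out all collisions between inequivalent formulas, at exponentially many addresses. The tool for this is a nondeterministic version of the advice argument for membership comparable sets~\cite{ABG,Ogi}. The resulting formula resembles Kripke's flexible predicates~\cite{Kri}. As in Ilango's work on zero knowledge~\cite{Ila}, it is useful because it is false but cannot be shown to be false.

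\section{Preliminaries}

A \emph{formula} is a conjunction of clauses, and a $k$-CNF has at most $k$ literals per clause. The \emph{length} of a formula is measured in bits. We write $F|_a$ for the restriction of $F$ by a partial assignment $a$, and $F\equiv G$ if $F$ and $G$ have the same models. In Section~\ref{s:freeze}, formulas may also contain constraints from a fixed finite set $\Gamma$ of Boolean relations. A \emph{$\Gamma$-formula} contains only such constraints.

A \emph{refutation system} is a polynomial-time predicate $\Pi(F,\pi)$ that holds only if $F$ is unsatisfiable. Resolution is one example. Another is unit propagation followed by evaluation of the fully assigned constraints, for which the refutation $\pi$ is empty.

\subsubsection{MaxSAT and labelled formulas}
A weighted Max-$k$-SAT instance is a $k$-CNF in which each clause is either hard or has a positive integer weight. Duplicate clauses are merged, with their weights added. A \emph{solution} satisfies the hard clauses and minimizes the \emph{cost}, the total weight of the falsified clauses. The decision version asks whether the minimum cost is at most a given $t$. Throughout, $k$ is a constant.

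Following~\cite{BMM}, a \emph{labelled CNF (LCNF)} $\Phi$ is a set of clauses $C^L$ with label sets $L\subseteq[q]=\{1,\dots,q\}$. A set $M\subseteq[q]$ \emph{induces} the subformula $\Phi|_M=\{C: C^L\in\Phi,\ L\subseteq M\}$. An \emph{MUS} is a minimal $M$ for which $\Phi|_M$ is unsatisfiable. A \emph{minimal correction subset (MCS)} is a minimal $R$ for which $\Phi|_{[q]\setminus R}$ is satisfiable. When the labels have weights, a MaxSAT solution is a model of $\Phi|_{[q]\setminus R}$ for an MCS $R$ of minimum weight. The \emph{selector encoding} $S_\Phi$ consists of the clauses $C\lor\bigvee_{i\in L}\neg y_i$ for $C^L\in\Phi$. If $a$ is the indicator vector of $M$, then $S_\Phi|_a=\Phi|_M$.

\subsubsection{Preprocessors and protocols}
A \emph{preprocessor} for a decision problem is a deterministic polynomial-time map $\p$ such that instances with the same output have the same answer. This includes all deterministic kernels and compressions. For SAT, it includes every deterministic polynomial-time procedure that returns an equisatisfiable formula. The preprocessor has \emph{size} $f(n)$ if it outputs at most $f(n)$ bits on instances with at most $n$ variables. Size in terms of the number of clauses is defined likewise. A preprocessor for a polynomial-time recognizable class of instances extends to all instances: pass the others through unchanged, and add a bit that tells the two cases apart.

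In an \emph{oracle protocol}~\cite{DvM}, a polynomial-time \emph{client} holds the instance and exchanges messages with a computationally unbounded \emph{solver} that does not see it. The \emph{cost} of the protocol is the number of bits sent by the client. Up-front preprocessing is the case in which the client sends a single message.

\subsubsection{Hardness assumptions}
Let $h(s)$ be the least size of a nondeterministic circuit that accepts exactly $\{0,1\}^s\setminus\SAT$. We use two assumptions.
\begin{description}
\item[(H)] The function $h$ is not polynomially bounded; that is, $\coNP\not\subseteq\NP/\poly$.
\item[(H$^+$)] For every $c$, we have $h(s)>s^c$ for all sufficiently large $s$.
\end{description}
Assumption (H) holds unless the polynomial hierarchy collapses, and (H$^+$) is its almost-everywhere form.

\section{Black-box SAT preprocessing and MaxSAT}\label{s:freeze}

Selectors alone do not protect a formula from a preprocessor that does not know their role.

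\begin{example}
Let $\Phi=\{(x)^{\{1\}},(\neg x)^{\{2\}},(x)^{\{3\}}\}$ and $\Psi=\{(x)^{\{1\}},(\neg x)^{\{2\}},(\neg x)^{\{3\}}\}$, with unit weights. The only solution of $\Phi$ is $x=1$, and the only solution of $\Psi$ is $x=0$. All selectors occur negatively, so pure literal elimination maps both $S_\Phi$ and $S_\Psi$ to the empty formula.
\end{example}

If SAT were solvable in polynomial time, a preprocessor could output a single bit. Any general remedy therefore needs a hardness assumption. Our plan is to conjoin a formula that, as far as the preprocessor can tell, might force the selectors to any value.

\subsection{Flexible formulas}

\begin{definition}
Let $Z$ be a formula over $y_1,\dots,y_q$ and some \emph{private} variables, taken from a reserved pool. It \emph{pins} $a\in\{0,1\}^q$ if $a$ is the unique assignment to $y_1,\dots,y_q$ that extends to a model of $Z$. An \emph{exclusion test} is a language $E\in\NP$ of triples $(1^N,Z,a)$ such that $Z$ does not pin $a$ whenever $(1^N,Z,a)\in E$.
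\end{definition}

\begin{theorem}\label{th:flex}
Assume (H). There are an infinite set $\Good$ of integers and 3-CNFs $Z_{q,N}$, for $N\in\Good$ and $1\le q\le N$, with the following properties.
\begin{enumerate}
\item[(i)] $Z_{q,N}$ has at most $qN^{o(1)}$ clauses.
\item[(ii)] For every exclusion test $E$ and all sufficiently large $N\in\Good$, there are no $q\le N$ and $a\in\{0,1\}^q$ with $(1^N,Z_{q,N},a)\in E$.
\end{enumerate}
Under (H$^+$), the set $\Good$ can be taken to contain all sufficiently large integers.
\end{theorem}

The proof uses the following adaptation of~\cite{ABG,Ogi}. Let $\chi$ be the characteristic function of $\SAT$, applied to tuples entrywise. Consider a nondeterministic circuit $R(u;b)$ with inputs $u\in(\{0,1\}^s)^r$ and $b\in\{0,1\}^r$. Call it \emph{sound} if it never accepts $(u;\chi(u))$. Call it \emph{total} if for every $u$ it accepts $(u;b)$ for some $b$.

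\begin{proposition}\label{pr:advice}
If there is a sound and total circuit of size $T$, then $h(s)$ is at most a fixed polynomial in $T$, $r$ and $s$.
\end{proposition}
\begin{proof}
Let $r\ge1$. For an $(r-1)$-tuple $\bar u$ and a string $v\in\{0,1\}^s$, say that $v$ \emph{helps} $\bar u$ if $R$ accepts $(\bar u,v;\bar b,\chi(v))$ for some $\bar b$. By the minimax theorem, one of two cases holds.

\emph{Case 1: there is a distribution on strings $v$ under which every $\bar u$ is helped with probability at least $1/4$.} Draw $3rs$ strings independently. Since $2^{(r-1)s}(3/4)^{3rs}<1$, some outcome contains a helper for every $\bar u$. Hard-wire these strings and their values under $\chi$. Let $R'(\bar u;\bar b)$ guess a string $v$ from this list and run $R(\bar u,v;\bar b,\chi(v))$. This circuit is total by the choice of the list, and it is sound because $R$ is. It has arity $r-1$ and consists of \emph{one} copy of $R$ and $\poly(r,s)$ further gates.

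\emph{Case 2: there is a distribution on tuples $\bar u$ under which every $v$ helps with probability at most $1/4$.} Draw $8s$ tuples independently. By Hoeffding's inequality, a fixed $v$ helps at least half of them with probability at most $e^{-s}<2^{-s}$. We can therefore fix $\bar u_1,\dots,\bar u_{8s}$ so that every $v$ helps fewer than half. Build a nondeterministic circuit that accepts $v$ if, for more than half of the indices $i$, the circuit $R$ accepts $(\bar u_i,v;\bar b_i,1)$ for some $\bar b_i$.

If $v\in\SAT$, then $v$ helps $\bar u_i$ for each such index, so $v$ is rejected. Suppose that $v\notin\SAT$ and that $v$ does not help $\bar u_i$. By totality, $R$ accepts some pattern for $(\bar u_i,v)$, and the last bit of this pattern must be $1$. This holds for more than half of the indices, so $v$ is accepted. The circuit thus accepts exactly $\{0,1\}^s\setminus\SAT$.

Apply Case~1 for as long as it holds. No circuit of arity $0$ is both sound and total, so we reach Case~2 after fewer than $r$ steps. At that point the circuit has size $T+\poly(r,s)$, and Case~2 uses $8s$ copies of it. \qed
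\end{proof}

\begin{proof}[of Theorem~\ref{th:flex}]
Take $v\in\{0,1\}^s$ and a literal $l$. Encode as a 3-CNF $Q(v,l)$ the statement ``$l$ is false, or the private variables contain a model of the formula $v$''. The Cook--Levin construction does this in polynomial time, with $s^{O(1)}$ clauses. The formula $Q(v,l)$ is satisfiable with $l$ false. It is satisfiable with $l$ true if and only if $v\in\SAT$. For $u\in(\{0,1\}^s)^{2q}$, let
\[
Z(u)=\bigwedge_{i=1}^q Q(u_{2i-1},y_i)\land Q(u_{2i},\neg y_i),
\]
where the $2q$ parts have disjoint private variables. For $a\in\{0,1\}^q$, write $\hat a=(a_1,1-a_1,\dots,a_q,1-a_q)$. If $\chi(u)=\hat a$, then $Z(u)$ pins $a$.

Fix an exclusion test $E$, and let $N\ge2$ and $q,s\le N$. Let $R$ accept $(u;b)$ if $b=\hat a$ for some $a$ with $(1^N,Z(u),a)\in E$. This is a sound nondeterministic circuit of size $N^{O(1)}$. By Proposition~\ref{pr:advice}, there is a constant $c(E)$ such that $R$ is not total when $h(s)>N^{c(E)}$. In that case there is a tuple $u$ such that $(1^N,Z(u),a)\notin E$ for all $a\in\{0,1\}^q$.

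It remains to handle all tests at once. There are countably many, say $E_1,E_2,\dots$, and a finite union of exclusion tests is an exclusion test. Put $c_j=c(E_1\cup\dots\cup E_j)$. Call $N$ \emph{$j$-good} if $h(s)>N^{c_j}$ for some $s\le N^{1/j}$. Under (H), infinitely many numbers of the form $s^j$ are $j$-good. Under (H$^+$), all sufficiently large numbers are.

Let $j(N)$ be the largest $j\le N$ for which $N$ is $j$-good. There is an infinite set $\Good$, cofinite under (H$^+$), on which $j(N)$ is defined and tends to infinity. For $N\in\Good$, let $Z_{q,N}$ be the formula $Z(u)$ obtained above for $E_1\cup\dots\cup E_{j(N)}$. This gives (ii), and (i) follows from $s\le N^{1/j(N)}$. \qed
\end{proof}

For large $N$ the formula $Z_{q,N}$ is \emph{unsatisfiable}, because ``$Z$ has a model that disagrees with $a$'' is an exclusion test. A preprocessor cannot exploit this fact, as we show next.

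\subsection{Freezing variables and labels}

For the rest of this section we assume (H), and we fix $\Good$ and the formulas $Z_{q,N}$. No other formula uses their private variables.

\begin{theorem}[Freezing]\label{th:freeze}
Let $\p$ be a SAT preprocessor and $\Pi$ a refutation system. The following holds for all sufficiently large $N\in\Good$ and all $q\le N$. Let $F$ and $G$ be formulas of length at most $N$ such that
\[
\p(F\land Z_{q,N})=\p(G\land Z_{q,N}).
\]
\begin{enumerate}
\item[(i)] If $a\in\{0,1\}^q$ and $G|_a$ has a $\Pi$-refutation of length at most $N$, then $F|_a$ is unsatisfiable.
\item[(ii)] If $F$ and $G$ use only the variables $y_1,\dots,y_q$, then $F\equiv G$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $(1^N,Z,a)$ in $E$ if there are formulas $F$ and $G$, of length at most $N$ and without private variables, such that
\begin{itemize}
\item $\p(F\land Z)=\p(G\land Z)$,
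\item $F|_a$ has a model, and
\item $G|_a$ has a $\Pi$-refutation of length at most $N$.
\end{itemize}
The two formulas, the model and the refutation form a certificate, so $E\in\NP$. If $Z$ pinned $a$, then $F\land Z$ would be satisfiable and $G\land Z$ would not, and their outputs would differ. So $E$ is an exclusion test, and Theorem~\ref{th:flex} gives (i). For (ii), apply (i) in both directions, with unit propagation as the refutation system. \qed
\end{proof}

In~\cite{BMM}, three specific techniques are shown to preserve the MCSes of an LCNF. The following is a counterpart for arbitrary preprocessors.

\begin{corollary}\label{co:lcnf}
Let $\p$, $\Pi$ and $N$ be as in Theorem~\ref{th:freeze}. Let $\Phi$ and $\Psi$ be LCNFs with labels in $[q]$ over the same $n$ variables, where $q+n\le N$. Suppose that $S_\Phi$ and $S_\Psi$ have length at most $N$.
\begin{enumerate}
\item[(i)] Name the variables $y_{q+1},\dots,y_{q+n}$. If $\p(S_\Phi\land Z_{q+n,N})=\p(S_\Psi\land Z_{q+n,N})$, then $\Phi$ and $\Psi$ have the same MUSes, the same MCSes, and the same MaxSAT solutions under every weighting of the labels.
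\item[(ii)] Suppose that every unsatisfiable induced subformula of $\Phi$ or $\Psi$ has a $\Pi$-refutation of length at most $N$. If $\p(S_\Phi\land Z_{q,N})=\p(S_\Psi\land Z_{q,N})$, then $\Phi$ and $\Psi$ have the same MUSes and MCSes.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), Theorem~\ref{th:freeze}(ii) gives $\Phi|_M\equiv\Psi|_M$ for all $M$. In (ii), Theorem~\ref{th:freeze}(i) shows that $\Phi|_M$ and $\Psi|_M$ are equisatisfiable for all $M$. The claims follow from the definitions. \qed
\end{proof}

In part (ii) only the labels are frozen, so $\p$ remains free to eliminate all the other variables.

\subsection{Preserving all models within the same size bound}

When constraints have bounded arity, it suffices to freeze a few address variables. This reduces the overhead to a constant factor in the number of variables.

Call a finite Boolean language $\Gamma$ \emph{hard} if it is not $0$-valid, $1$-valid, Horn, dual Horn, bijunctive or affine. This is the NP-complete side of Schaefer's dichotomy~\cite{Sch}. A relation is \emph{definable} in $\Gamma$ if it is an existentially quantified conjunction of $\Gamma$-constraints and equalities. We use a standard consequence of Post's classification~\cite{BCRV}. If $\Gamma$ is hard, then the definable relations are either all Boolean relations, or exactly those that are closed under complementing all coordinates.

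\begin{theorem}\label{th:lang}
Assume (H). Let $\Gamma$ be hard, and suppose that satisfiability of $\Gamma$-formulas has a preprocessor of size $f(n)$. Then there are a constant $c$ and a map $K$, computable in polynomial time with polynomial advice depending only on $n$, such that the following holds for infinitely many $n$. For all $\Gamma$-formulas $F$ and $G$ over $x_1,\dots,x_n$,
\[
|K(F)|\le f(cn),\qquad\text{and}\qquad K(F)=K(G)\ \Longrightarrow\ F\equiv G.
\]
Under (H$^+$) this holds for all sufficiently large $n$.
\end{theorem}
\begin{proof}
We first extend the given preprocessor to conjunctions of a $\Gamma$-formula and a 3-CNF. If all relations are definable, replace each clause by its definition, using fresh variables. Otherwise, introduce one new variable $o$ and replace each clause $C(x,x',x'')$ by a definition of $C(x\oplus o,x'\oplus o,x''\oplus o)$. In this case all constraints are closed under complementation, so a model may be assumed to have $o=0$. In both cases, remove equalities by identifying variables. The result is an equisatisfiable $\Gamma$-formula with $O(1)$ new variables per clause. Let $\p$ be this translation followed by the given preprocessor.

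Let $k$ be the maximum arity in $\Gamma$, and let $r=\lceil\sqrt{2n}\,\rceil$. Fill an $r\times r$ array $(l_{\alpha\beta})$ with the literals over $x_1,\dots,x_n$ so that each occurs at least once. Rename $y_1,\dots,y_q$, where $q=2kr$, as $y_{j\alpha}$ and $y'_{j\beta}$, and put
\[
A_n=\bigwedge_{j\in[k]}\ \bigwedge_{\alpha,\beta\in[r]}(\neg y_{j\alpha}\lor\neg y'_{j\beta}\lor l_{\alpha\beta}).
\]
For any set of at most $k$ literals there is an $a\in\{0,1\}^q$ such that $A_n|_a$ consists of exactly the corresponding unit clauses.

Suppose that there is an $N\in\Good$ with $n^{k+1}\le N<(n+1)^{k+1}$. This is true for infinitely many $n$, and under (H$^+$) for all large $n$. After removing duplicate constraints from $F$, define
\[
K(F)=\p(F\land A_n\land Z_{q,N}).
\]
The formula $A_n$ has $O(n)$ clauses, and $Z_{q,N}$ has at most $n^{1/2+o(1)}$. This gives the size bound. Moreover, $F\land A_n$ has length $O(n^k\log n)$, which is at most $N$ for large $n$.

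If $F\not\equiv G$, then by symmetry we may assume that some model $\tau$ of $F$ falsifies a constraint $C$ of $G$. Choose $a$ so that $A_n|_a$ fixes the variables of $C$ to their values under $\tau$. Then $(F\land A_n)|_a$ is satisfiable, while unit propagation refutes $(G\land A_n)|_a$. By Theorem~\ref{th:freeze}(i), $K(F)\ne K(G)$. \qed
\end{proof}

So the size bound for satisfiability carries over to every question about the set of models. Examples are model counting and optimization with $F$ as the hard part. The bound can also be reached by deleting constraints, if the deletion steps are chosen nondeterministically.

\begin{corollary}
For $K$ and $n$ as in Theorem~\ref{th:lang}, consider the following rule: given $G,G'\subseteq F$ with $K(G)=K(G')$, delete from $F$ a constraint in $G\setminus G'$. The rule preserves logical equivalence, each step can be checked in polynomial time with the advice, and every fixpoint has at most $f(cn)$ constraints.
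\end{corollary}
\begin{proof}
The deleted constraint is implied by $G'$, which is retained. Checking a step takes two evaluations of $K$. If $F$ has more than $f(cn)$ constraints, then it has more subformulas than there are strings of length at most $f(cn)$, so the rule applies. \qed
\end{proof}

\section{Up-front and iterative solving of weighted MaxSAT}

We now compare how much a solver must be told about a weighted instance in one message and in many.

\subsection{Up-front preprocessing}

\begin{theorem}\label{th:lower}
Assume (H), and let $k\ge2$ and $\varepsilon>0$. The decision version of weighted Max-$k$-SAT with $n$ variables and $m$ clauses has no preprocessor of size $O(n^{k+1-\varepsilon})$, and none of size $O(m^{2-\varepsilon})$. This holds even if there are no hard clauses and all weights are below $2^n$.
\end{theorem}

Such instances can be written in $O(n^{k+1})$ bits and in $O(m^2)$ bits, so both exponents are optimal.

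\begin{proof}
Let $\p$ be a preprocessor, and fix $r\in\{1,k\}$. For $p\ge r$, let $w$ assign a weight $w_S\in[2^p]$ to each $r$-element set $S\subseteq[p]$. Write $\cost_w(a)$ for the cost of $a\in\{0,1\}^{2p}$ under the weighted clauses
\[
\Bigl(\,\bigvee_{i\in S}\neg y_i,\ w_S\Bigr)\ \text{ for all such }S,
\qquad
(\neg y_{p+j},\ 2^{j-1})\ \text{ for }j\in[p].
\]
Any two weight functions are distinguished at the threshold $2^p$. Indeed, suppose that $w_S<w'_S$. Let the first half of $a$ be the indicator vector of $S$, and let the second half represent $2^p-w_S$ in binary. Then
\begin{equation}\label{eq:sep}
\cost_w(a)\le2^p<\cost_{w'}(a).
\end{equation}

Given a 3-CNF $Z$ with $|Z|$ nonempty clauses, we form an instance $I(w,Z)$ as follows. Start with the weighted clauses above. Write each clause of $Z$ as $l_1\lor l_2\lor l_3$, repeating literals if necessary. For each, take a fresh variable $z$ and add the ten clauses of Garey, Johnson and Stockmeyer~\cite{GJS}:
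\[
(z),\qquad (l_i)\text{ and }(l_i\lor\neg z)\ \text{ for }i\in[3],\qquad(\neg l_i\lor\neg l_j)\ \text{ for }i<j.
\]
For the best value of $z$, three of these are falsified if the original clause is true, and four otherwise. Give each of them weight $\omega=2^p+1$, and set $t=3\omega|Z|+2^p$. Then $I(w,Z)$ is a yes-instance if and only if some $a$ that extends to a model of $Z$ has $\cost_w(a)\le2^p$.

Let $E$ contain $(1^N,Z,a)$, where $a$ has length $2p$, if there are $w$ and $w'$ that satisfy \eqref{eq:sep} and $\p(I(w,Z))=\p(I(w',Z))$. A weight function takes $O(p^{r+1})$ bits, so $E\in\NP$. If $Z$ pinned $a$, the two instances would have different answers. Hence $E$ is an exclusion test.

Take a large $N\in\Good$, and put $p=\lfloor N/2\rfloor$ and $Z=Z_{2p,N}$. By Theorem~\ref{th:flex} and \eqref{eq:sep}, the map $w\mapsto\p(I(w,Z))$ is injective. There are $2^{p\binom pr}$ weight functions, so some output has $\Omega(p^{r+1})$ bits. For $r=k$ the instances have $p^{1+o(1)}$ variables, which gives the first bound. For $r=1$ they have $p^{1+o(1)}$ clauses, which gives the second. After duplicates are merged, all weights are at most $2^pp^{1+o(1)}<2^{2p}\le2^n$. \qed
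\end{proof}

The proof needs all the assignments $a$ to be available at once. With $d$ weights, a fixed list of $\ell\ge2$ threshold tests cuts the space of weights into only $\ell^{O(d)}$ cells. Polynomially many addresses would therefore give a bound of at most $O(n^k\log n)$ bits.

\subsection{Iterative computation}

\begin{theorem}\label{th:protocol}
Weighted Max-$k$-SAT, with hard clauses and arbitrary weights, has a deterministic oracle protocol of cost $O(m\log^2m)$, and hence of cost $O(n^k\log^2n)$. The client obtains an optimal solution, or learns that the hard clauses are unsatisfiable.
\end{theorem}

The clauses are cheap to send, so the difficulty lies in the weights. We treat it for an arbitrary nonempty set $V\subseteq\{0,1\}^d$ known to the solver. The client holds a vector in $W=\{w\in\mathbb Z^d:\|w\|_1\le2^\lambda\}$, where $d,\lambda\ge2$ are integers. Define the \emph{gap} of $v\in V$ by
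\[
g_w(v)=1+w\cdot v-\min_{v'\in V}w\cdot v',
\]
so that $1\le g_w(v)\le1+2^\lambda$. We first show that, up to a small relative error, there are few gap functions. The argument is in the spirit of volume estimates for the Hilbert geometry of a polytope~\cite{VW}.

\begin{proposition}\label{pr:cover}
For $0<\delta\le1$, the set $W$ can be partitioned into $(d\lambda/\delta)^{O(d)}$ classes such that $g_{w'}(v)\le(1+\delta)g_w(v)$ for all $v\in V$ whenever $w$ and $w'$ lie in the same class.
\end{proposition}
\begin{proof}
Let $D-1$ be the dimension of the affine hull of $V$. Project onto $D-1$ coordinates on which the projection of this hull is injective. We may then regard $V$ as a full-dimensional subset of $\{0,1\}^{D-1}$. Put $U=\{(v,1):v\in V\}$. Since $g_w$ is affine, each $w$ has an associated vector $z\in\mathbb R^D$ with $g_w(v)=(v,1)\cdot z$ for all $v\in V$.

Triangulate the convex hull of $V$ using vertices from $V$. Each simplex has volume at least $1/(D-1)!$ and lies in the unit cube, so there are at most $(D-1)!$ simplices. Each gives a basis $\sigma\subseteq U$ of $\mathbb R^D$, and the cones generated by these bases cover the cone generated by $U$. For any basis $B\subseteq U$ and any $z$ that is positive on $U$, define
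\[
\Delta_B(z)=\frac{|\det B|}{\prod_{b\in B}b\cdot z},
\qquad
\rho(z)=\sum_\sigma\Delta_\sigma(z).
\]
The simplex $\{x\in\mathrm{cone}(B):x\cdot z\le1\}$ has volume $\Delta_B(z)/D!$. It is covered by the corresponding simplices for the bases $\sigma$. Therefore
\begin{equation}\label{eq:dom}
\Delta_B(z)\le\rho(z).
\end{equation}
Let $\Omega=\{z:\frac12\le u\cdot z\le2^{\lambda+2}\text{ for all }u\in U\}$. In the integral of $\Delta_\sigma$, substitute $t_u=u\cdot z$ for $u\in\sigma$. This gives
\begin{equation}\label{eq:mass}
\int_\Omega\rho\ \le\ (D-1)!\,\Bigl(\int_{1/2}^{2^{\lambda+2}}\frac{dt}{t}\Bigr)^{D}\le\ (D-1)!\,(\lambda+3)^D.
\end{equation}

Now let $z$ be associated with some $w\in W$, and choose $B$ to maximize $\Delta_B(z)$. By Cramer's rule, each $u/(u\cdot z)$ with $u\in U$ is a linear combination of the vectors $b/(b\cdot z)$, $b\in B$, with coefficients in $[-1,1]$. Put $\theta=\delta/(8D)$, and consider the box
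\[
X_z=\{z':|b\cdot(z'-z)|\le\theta\,(b\cdot z)\text{ for all }b\in B\}.
\]
It has volume $(2\theta)^D/\Delta_B(z)$, and every $z'\in X_z$ satisfies
\begin{equation}\label{eq:close}
|u\cdot(z'-z)|\le(\delta/8)\,(u\cdot z)\qquad\text{for all }u\in U.
\end{equation}
Hence $X_z\subseteq\Omega$, and $\rho\ge2^{-D}\rho(z)$ on $X_z$. Together with \eqref{eq:dom}, this gives $\int_{X_z}\rho\ge\theta^D$.

Choose a maximal family of pairwise disjoint boxes. By \eqref{eq:mass}, it has at most $(D-1)!\,((\lambda+3)/\theta)^D$ members. This is $(d\lambda/\delta)^{O(d)}$, since $D\le d+1$. Assign each $w$ to a member that meets its own box. By \eqref{eq:close}, the gaps of two vectors assigned to the same member differ by a factor of at most $\bigl(\frac{1+\delta/8}{1-\delta/8}\bigr)^2\le1+\delta$. \qed
\end{proof}

The client has no evident way to compute the class of its vector. Instead, the solver uses the classes to predict the client's answers during a scaling algorithm, and the client reports only the wrong predictions. This combines the halving algorithm~\cite{Lit} with barycentric spanners~\cite{AK}.

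\begin{proposition}\label{pr:opt}
There is a deterministic protocol of cost $O(d\log^2(d\lambda))$ in which the solver finds a $v\in V$ that minimizes $w\cdot v$. The client does not need to know $V$, and runs in time polynomial in $d$ and $\lambda$.
\end{proposition}
\begin{proof}
Let $\delta=1/(160(d+1))$, and fix the partition of Proposition~\ref{pr:cover}. Call a vector in $W$ \emph{live} if it is consistent with all answers given so far. Call a class live if it contains a live vector. We first describe a protocol with many questions, and then reduce its cost.

\smallskip\noindent\emph{Stages.}
The stages are numbered $j=\lambda+2,\lambda+1,\dots,2$. At the start of stage $j$, the solver has a point $v_j\in V$ and a number $e_v>0$ for each $v\in V$. Put $f^j_v(w)=w\cdot(v-v_j)+2^j$. The invariant is that every live $w$ satisfies
\begin{equation}\label{eq:inv}
g_w(v_j)-1\le2^{j-2},\qquad e_v/8\le f^j_v(w)\le e_v\quad\text{for all }v\in V.
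\end{equation}
At the first stage it holds for any choice of $v_j$, with $e_v=2^{\lambda+3}$. Once it holds for $j=1$, the point $v_1$ is optimal, because gaps are integers.

We have $f^j_v(w)=g_w(v)-g_w(v_j)+2^j$, and \eqref{eq:inv} gives $2g_w(v_j)\le2^j$ for $j\ge2$. So any two live vectors $w,w'$ in the same class satisfy
\begin{equation}\label{eq:stable}
|f^j_v(w')-f^j_v(w)|\le\delta\bigl(g_w(v)+g_w(v_j)\bigr)\le\delta f^j_v(w).
\end{equation}

\smallskip\noindent\emph{Measuring one value.}
To estimate $f^j_b(w)$ for a point $b\in V$, the solver picks a live representative of each live class. Let $\mu$ be the lower median of the values of $f^j_b$ on these representatives. The solver sends $(j,v_j,b,\mu)$. The client answers \emph{high} if $f^j_b(w)>(1+\delta)\mu$, \emph{low} if $f^j_b(w)<\mu/(1+\delta)$, and \emph{near} otherwise.

By \eqref{eq:stable}, the answer \emph{high} eliminates every class whose representative has value at most $\mu$. Likewise, \emph{low} eliminates every class whose representative has value at least $\mu$. Either answer removes at least half of the live classes. The class of the client's vector is never removed, so there are only $O(d\log(d\lambda))$ such answers in the whole protocol. The solver repeats this step until the answer is \emph{near}. It then has a number $\mu_b$ with $|\mu_b-f^j_b(w)|\le\delta f^j_b(w)$ for all live $w$.

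\smallskip\noindent\emph{Completing a stage.}
The affine functions $f^j_v/e_v$ span a space of dimension at most $d+1$. Among them, choose a basis of this space with the largest absolute determinant, and let $B\subseteq V$ be its index set. By Cramer's rule,
\[
f^j_v/e_v=\sum_{b\in B}c_{vb}\,f^j_b/e_b\qquad\text{with }|c_{vb}|\le1.
\]
The solver measures $f^j_b$ for each $b\in B$ and sets $\tilde f_v=e_v\sum_{b}c_{vb}\mu_b/e_b$. By \eqref{eq:inv}, for all $v\in V$ and all live $w$,
\[
|\tilde f_v-f^j_v(w)|\le(d+1)\,\delta\,e_v\le f^j_v(w)/20.
\]
Let $v_{j-1}$ minimize $\tilde f_v$. Since $\min_vf^j_v(w)\le f^j_{v_j}(w)=2^j$, we obtain
\[
g_w(v_{j-1})-1=f^j_{v_{j-1}}(w)-\min_vf^j_v(w)\le\Bigl(\frac{21}{19}-1\Bigr)2^j\le2^{j-3}.
\]
Write $x=g_w(v)-1$. Then $f^j_v(w)$ lies in $[x+\frac342^j,\ x+2^j]$, and $f^{j-1}_v(w)$ lies in $[x+\frac382^j,\ x+\frac122^j]$. Hence $\frac38f^j_v(w)\le f^{j-1}_v(w)\le f^j_v(w)$. Setting $e_v=2\tilde f_v$ therefore establishes \eqref{eq:inv} for $j-1$.

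\smallskip\noindent\emph{Reducing the cost.}
There are at most $(d+1)(\lambda+1)$ answers \emph{near}. In one message, the solver sends all the questions it would ask if every remaining answer were \emph{near}. This list is well defined, because that answer keeps the median representative live. Its length is polynomial in $d$ and $\lambda$. The client returns the position and value of the first answer that is not \emph{near}, or reports that there is none. The solver resumes from that point. There are $O(d\log(d\lambda))$ rounds, and each reply has $O(\log(d\lambda))$ bits. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:protocol}]
Let $d\le m$ be the number of weighted clauses; we may assume that $d\ge2$. By a theorem of Frank and Tardos~\cite{FT}, the client can replace the weight vector, in polynomial time, by an integer vector $w$ with $\|w\|_\infty\le2^{O(d^3)}$ while preserving the sign of its inner product with every vector in $\{-1,0,1\}^d$. This preserves the optimal solutions, and allows us to take $\lambda=O(d^3)$.

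The client renumbers the variables and sends the clauses without their weights, marking the hard ones. This takes $O(m\log m)$ bits. If the hard clauses are unsatisfiable, the solver says so. Otherwise, each model of the hard clauses determines the indicator vector of the weighted clauses it falsifies. Let $V$ be the set of these vectors. By Proposition~\ref{pr:opt}, the solver finds an optimal element of $V$ at a further cost of $O(d\log^2d)$, and returns a corresponding assignment. Finally, $m=O(n^k)$ because the clauses are distinct. \qed
\end{proof}

\section{Conclusion}

Assuming $\coNP\not\subseteq\NP/\poly$, one family of small formulas freezes variables for every deterministic polynomial-time SAT preprocessor, at infinitely many input sizes. In this sense, the preservation of MCSes established in~\cite{BMM} does not depend on the particular techniques considered there. Under the same assumption, weighted MaxSAT with large weights requires polynomially more communication up-front than it does iteratively.

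Several questions remain open. Our freezing formulas are not explicit, and our proofs do not cover randomized preprocessors. We do not know whether the code of Theorem~\ref{th:lang} can be turned into a small equivalent formula in polynomial time. Finally, the solver in Theorem~\ref{th:protocol} is unbounded, and it would be interesting to know whether a polynomial-time solver with a SAT oracle can achieve the same cost.

\end{document}
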